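# Eliminating Stickiness: Exact Dynamic Semantics for Static Robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust POMDP (RPOMDP), *stickiness* specifies when an adversary's choice of an uncertain parameter becomes permanent. Changing the stickiness of a model can change its value, and the known game semantics records permanent choices in an uncountable state space. We ask whether stickiness can be removed by enlarging the model finitely, and show that 1) every RPOMDP with static uncertainty, and every semialgebraic RPOMDP with any stickiness, has a finite-state counterpart with dynamic uncertainty in which each agent policy has exactly the same worst-case value; 2) for polynomial models in which coupled parameters stick together, $O(dn)$ states suffice for $n$ states and $d$ parameters; and 3) already for a two-state interval POMDP, no such counterpart is polytopic, rectangular, or fully observed by the adversary. Finally, we prove that static uncertainty, dynamic uncertainty, and unrestricted stickiness form a strict hierarchy of expressiveness.

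## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent that acts in a random environment whose state it cannot see. When the transition probabilities are known only to lie in an uncertainty set, one lets an adversary, *nature*, choose them. The result is a robust POMDP (RPOMDP).

Under *static* uncertainty nature chooses once. Under *dynamic* uncertainty it chooses anew in every round. The two give the same optimal value in fully observable $(s,a)$-rectangular models [Iyengar, 2005; Nilim and El Ghaoui, 2005]. Bovy et al. [2024] showed that this fails under partial observability. They interpolate between the two cases with a *stickiness* function, and give each RPOMDP a semantics as a partially observable stochastic game (POSG). The states of that game store the values to which nature is committed, so one sticky interval already produces uncountably many states.

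Their separation compares different semantics on one fixed model. It does not say whether the semantics differ in what they can express. We therefore ask:

> *Is there, for a given sticky RPOMDP, a finite-state RPOMDP without stickiness that assigns the same worst-case value to every agent policy?*

One might expect a negative answer, since a finite state cannot store a real number. However, a state that is hidden from nature can store a *random sample* of that number. We show that such samples suffice to make every later change of mind unprofitable. This relies on a distinctive feature of the framework of Bovy et al.: nature, too, observes the state only partially.

**Contributions.** We call a model as in the question an *emulator*.

1. **Stickiness can be eliminated at linear cost.** Suppose that transitions are polynomial and that coupled variables stick together. Then there is a dynamic emulator with the same uncertainty set, polynomial transitions, and at most $60d|S|+1$ states (Theorem 1).
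2. **Every tame stickiness can be eliminated.** A dynamic emulator exists whenever nature's commitments form a space of finite box dimension (Theorem 2). This covers all static models, and any stickiness on polytopes, ellipsoids, or relative-entropy balls with polynomial transitions (Proposition 1).
3. **The limits of elimination.** Polytopic or rectangular uncertainty, or a fully informed nature, cannot emulate a single static interval (Theorem 3). Dynamic uncertainty is strictly more expressive than static uncertainty, and strictly less expressive than unrestricted stickiness (Theorem 4).

Complete proofs are in the appendices.

## 2 Preliminaries

We write $\Delta(X)$ for the distributions on a finite set $X$, $[d]$ for $\{1,\dots,d\}$, and $|\cdot|$ for the Euclidean norm. We use the model of Bovy et al. [2024], merging each player's private and public observations.

**Definition 1 (RPOMDP).** An RPOMDP $M$ consists of:

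- finite sets $S$ of states and $A$ of actions, and an initial state $s_I$;
- a nonempty uncertainty set $\mathbf U\subseteq\mathbb R^d$, with a kernel $T(u)\colon S\times A\to\Delta(S)$ for each $u\in\mathbf U$;
- rewards $R\colon S\times A\to\mathbb R$ and a discount factor $\gamma\in(0,1)$;
- observation functions $O^{\mathfrak a}\colon S\to Z^{\mathfrak a}$ and $O^{\mathfrak n}\colon S\to Z^{\mathfrak n}$ for the agent and nature;
- a stickiness function $\mathsf{stick}\colon Z^{\mathfrak n}\times A\to 2^{[d]}$;
- an order of play, *agent first* or *nature first*.

**Game behavior.** In round $t$ the agent chooses $a_t$ and nature chooses $u_t\in\mathbf U$. The agent earns $r_t=R(s_t,a_t)$, and $s_{t+1}$ is drawn from $T(u_t)(s_t,a_t)$. Each player sees its own observations and choices. Nature also sees the agent's earlier actions, and it sees $a_t$ if the agent moves first. Rewards are not observed.

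The variables stuck before round $t$ are
$$W_t=\bigcup_{j<t}\mathsf{stick}(O^{\mathfrak n}(s_j),a_j).$$
A nature policy is *valid* if $u_t$ always agrees with $u_{t-1}$ on $W_t$. *Zero* stickiness, $\mathsf{stick}\equiv\emptyset$, is dynamic uncertainty. *Full* stickiness, $\mathsf{stick}\equiv[d]$, is static uncertainty.

**Policies and values.** Policies are history-based and randomize over finitely many choices at each history. We define them on all observation sequences, including impossible ones. For an agent policy $\pi$ and a nature policy $\theta$, let
$$V_M(\pi,\theta)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\Big],\qquad J_M(\pi)=\inf_{\theta\text{ valid}}V_M(\pi,\theta).$$
The finite-horizon objective is a special case: add a clock to the state and scale the rewards by $\gamma^{-t}$.

We use two standard consequences of perfect recall [Kuhn, 1953]. First, the infimum may be restricted to deterministic $\theta$. Such a policy is a map from nature's *views*, meaning the observations and agent actions it has seen, to $\mathbf U$. Second, each finite or countable mixture $\sum_j\lambda_j\pi_j$ of agent policies is realized by one policy, and $V_M$ is affine under such mixtures.

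**Definition 2 (Emulation).** $M'$ *emulates* $M$ if both have the same $A$ and $Z^{\mathfrak a}$, and $J_{M'}(\pi)=J_M(\pi)$ for every agent policy $\pi$. Each model uses its own discount factor.

An emulator thus has the same optimal value and optimal policies. This remains true within any restricted class of policies, such as controllers of a given size.

**Remark 1.** Under zero stickiness we may assume that nature moves first and that the set of kernels is convex. For the former, let nature choose a table in $\mathbf U^A$. For the latter, note that nature can realize a convex combination of kernels by randomizing. Neither change affects $J_M$.

## 3 Eliminating Stickiness

Both of our constructions let nature choose freely and pay the agent a hidden fine when nature is inconsistent. We then show that every invalid nature policy can be *repaired* to a valid one that serves nature at least as well, up to an arbitrarily small error. By scaling, we assume $|R|\le1$ in this section.

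### 3.1 Separable Stickiness: A Small Emulator

We call $M$ *separable* if $[d]$ can be partitioned into blocks such that $\mathbf U$ is a product over the blocks and each $\mathsf{stick}(z,a)$ is a union of blocks. Examples are full stickiness on any set, any stickiness on a box, and the observation-based stickiness of Bovy et al. on $(s,a)$-rectangular sets.

**Theorem 1 (Polynomial elimination).** *Let $M$ be separable, with $\mathbf U$ bounded and $T$ polynomial of degree $D$. For every $\gamma'\in(\gamma,1)$, $M$ has a zero-sticky emulator with discount factor $\gamma'$, the same uncertainty set and order of play, at most $60d|S|+1$ states, and polynomial transitions of degree at most $D+2$.*

Two coins with mean $x$ and two with mean $y$ give an unbiased estimate of $(x-y)^2$, so a quadratic fine is easy to charge. It is not sufficient, because a change of size $\varepsilon$ costs order $\varepsilon^2$ and may gain order $\varepsilon$. The emulator therefore also cancels nature's first-order gain. At one random time it jumps to a uniformly random state and attaches a random sign to the subsequent rewards.

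Rescale the variables so that $\mathbf U\subseteq[-1,1]^d$. Let $B\ge1$ bound the norm of the gradient and the operator norm of the Hessian of every entry of $T$ on this cube. Put
$$n=|S|,\qquad \beta=\frac{\gamma}{\gamma'},\qquad c=\frac{2Bdn\beta}{1-\beta},\qquad L=\frac{dn^2B^2}{(1-\beta)(1-\gamma)^2}.$$

**Definition 3 (Audited RPOMDP).** A state of $M'$ is a tuple $(s,i,\sigma,\kappa,\zeta)$. It has an audited variable $i\in[d]$, a seal $\sigma\in\{\bot\}\cup\{\pm1\}^2$, a mode $\kappa\in\{\mathsf{main},+1,-1,\mathsf{off}\}$, and a fine $\zeta\in\{0,\pm4\}$. Both players receive only their observations of $s$. The reward is
$$w(\kappa)R(s,a)+L\zeta,\qquad w(\mathsf{main})=1,\quad w(\pm1)=\pm c,\quad w(\mathsf{off})=0.$$
Given $a$ and $u$, the index $i$ stays fixed and the other components are updated as follows.

1. Draw independent $Y,Y'\in\{\pm1\}$ with mean $u_i$.
2. If $\sigma=\bot$, set $\eta=\zeta'=0$. Set $\sigma'=(Y,Y')$ if $i\in\mathsf{stick}(O^{\mathfrak n}(s),a)$, and $\sigma'=\bot$ otherwise.
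3. If $\sigma=(X,X')$, set $\sigma'=\sigma$, $\eta=X-Y$, and $\zeta'=(X-Y)(X'-Y')$.
4. With probability $\beta$, draw $s'$ from $T(u)(s,a)$ and keep the mode. With the remaining probability:
   - If $\kappa=\mathsf{main}$, *jump*: draw $s'$ uniformly, and then draw $\kappa'\in\{\pm1\}$ with mean $\eta\,\partial_iT(u)(s,a,s')/(2B)$.
   - Otherwise, draw $s'$ from $T(u)(s,a)$ and set $\kappa'=\mathsf{off}$.

An extra initial state behaves like $(s_I,i,\bot,\mathsf{main},0)$ with $i$ uniformly random.

*Proof sketch of Theorem 1.* Repair a nature policy by resetting each stuck variable to the value it had when it stuck. The main mode pays the value of the unrepaired policy in $M$. The signed modes pay the linear term of the effect of the repair, and the fines exceed the remainder. For a valid policy, the last two contributions vanish. Appendix B has the details. ∎

### 3.2 Arbitrary Stickiness

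Without separability, fixing some variables restricts the others, possibly in a discontinuous way. We therefore compare commitments by the options that they leave open.

Let $\mathcal W$ consist of all unions of sets $\mathsf{stick}(z,a)$, including $\emptyset$. Let $\mathbf U[u,W]$ be the set of points of $\mathbf U$ that agree with $u$ on $W$. Write $\|T(u)-T(v)\|$ for the largest total variation distance between corresponding rows. For $W\in\mathcal W$, proceeding from larger sets to smaller ones, define
$$\delta_W(u,v)=\max\big(\{\|T(u)-T(v)\|\}\cup\{\rho_{W'}(u,v): W\subsetneq W'\in\mathcal W\}\big),$$
$$\rho_W(u,v)=\text{the Hausdorff distance, under }\delta_W,\text{ between }\mathbf U[u,W]\text{ and }\mathbf U[v,W].$$
These are pseudometrics on $\mathbf U$, bounded by $1$. If $u$ and $v$ agree on $W$, then $\rho_W(u,v)=0$.

**Definition 4 (Finite-dimensional commitments).** A pseudometric space is *finite-dimensional* if there is an integer $b\ge1$ such that, for each $\varepsilon\in(0,1/2]$, it can be covered by at most $\varepsilon^{-b}$ sets of diameter at most $\varepsilon$. An RPOMDP has *finite-dimensional commitments* if $(\mathbf U,\rho_W)$ is finite-dimensional for all $W\in\mathcal W$.

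**Theorem 2 (General elimination).** *Every RPOMDP with finite-dimensional commitments has a zero-sticky emulator with the same uncertainty set, order of play, and discount factor.*

*Proof sketch.* We map commitments into a cube so that *squared* Euclidean distance dominates a constant multiple of $\rho_W$. A quadratic fine on the images is then at least linear in $\rho_W$, and nature's gain is at most linear in $\rho_W$. Appendix C has the details. ∎

This emulator may be large, and its transition function may be discontinuous. In exchange, its hypothesis is mild.

**Proposition 1 (Tame models).** *An RPOMDP has finite-dimensional commitments in each of the following cases:*

1. *it has full stickiness, with $\mathbf U$ and $T$ arbitrary;*
2. *$\mathbf U$ and $T$ are definable in an o-minimal expansion of the real field, with the stickiness arbitrary.*

The second case includes all semialgebraic models. It also includes models defined using $\exp$ and $\log$ [Wilkie, 1996].

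## 4 The Limits of Emulation

### 4.1 What an Emulator Needs

Call an RPOMDP *polytopic* if the closed convex hull of $T(\mathbf U)$ is a polytope. Call it *$s$-rectangular* if $T(\mathbf U)$ is a product over states, which includes the $(s,a)$-rectangular case. Call nature *informed* if $O^{\mathfrak n}$ is injective. A player is *blind* if its observation set is a singleton.

**Example 1.** Let $I\subseteq[1/4,3/4]$ be nonempty and compact. The model $M_{I,d}$ has $\mathbf U=I^d$, full stickiness, and blind players, and nature moves first. Its states are $s_I$ and a sink without reward. In $s_I$:

- actions $0$ and $1$ do nothing;
- $\mathsf{toss}_i$ stays in $s_I$ with probability $u_i$ and otherwise moves to the sink;
- $\mathsf{plus}$ and $\mathsf{minus}$ pay $+1$ and $-1$ and move to the sink.

For $d=1$ and $I=[1/4,3/4]$, this is an interval POMDP with one uncertain state-action pair.

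**Theorem 3 (Necessary features).** *Let $M'$ be a zero-sticky emulator of $M_{I,d}$, with any discount factor and order of play.*

1. *If $I$ is infinite, then $M'$ is not polytopic.*
2. *If $M'$ is $s$-rectangular or has an informed nature, then $I$ is finite and $M'$ has at least $|I|^d$ states.*

*Proof sketch.* For each $q\in I^d$, some extreme first move of nature in $M'$ must reproduce all monomials $q^\alpha$ as continuation values. A polytope has too few extreme points for this. In the second case, continuation values are linear in the state distribution, so the number of states bounds the dimension of the span of the monomials. Appendix D has the details. ∎

By Theorem 1, $120d+1$ states suffice without these restrictions. Even for $|I|=2$, hiding the state from nature therefore saves an exponential factor. Together, the two theorems show that the uncountable memory in the POSG semantics is avoidable, while nature's infinite action set is not.

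### 4.2 The Stickiness Hierarchy

**Theorem 4 (Strict hierarchy).**

1. *Every fully sticky RPOMDP has a zero-sticky emulator.*
2. *Some zero-sticky RPOMDP has no fully sticky emulator.*
3. *Some RPOMDP with compact $\mathbf U\subseteq\mathbb R^2$ and polynomial $T$ has no zero-sticky emulator.*

*Proof sketch.* The first claim follows from Theorem 2 and Proposition 1. In the other two cases, an emulator would need $2^N$ first moves at pairwise distance $N^{-O(1)}$, for arbitrarily large $N$. A bounded subset of a Euclidean space cannot contain them. Appendix D has the details. ∎

In particular, the hypothesis of Theorem 2 cannot be dropped.

## 5 Related Work

### 5.1 Classification of Reformulations

Table 1 compares exact reformulations of robust models.

| Reference | Uncertainty | State space of the reformulation |
|---|---|---|
| Bovy et al. [2024] | any stickiness | states paired with partial assignments |
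| Bovy et al. [2025] | static, finite $\mathbf U$ | $O(\lvert S\rvert\lvert\mathbf U\rvert)$ states |
| Latha et al. [2026] | dynamic, $(s,a)$-rectangular, polytopic | finite |
| Li and Zhou [2026] | static, fully observable states | states paired with distributions on $\mathbf U$ |
| Theorem 1 | separable, polynomial | $O(d\lvert S\rvert)$ states |
| Theorem 2 | finite-dimensional commitments | finite |

*Table 1: Exact reformulations.*

The closest result is that of Bovy et al. [2025], who turn finitely many static environments into a game with an informed nature. Theorem 3 shows that, for emulation with an informed nature, a number of states proportional to $|\mathbf U|$ is unavoidable. Theorem 1 removes all dependence on $|\mathbf U|$.

### 5.2 Further Related Work

Dropping stickiness without compensation gives a lower bound on the worst-case value. This relaxation underlies parameter lifting [Quatmann et al., 2016] and the non-sticky analysis of Kraske et al. [2026]. Mannor et al. [2016] treat coupled uncertainty by state augmentation when only boundedly many conditional uncertainty sets occur.

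Several of our tools adapt familiar ideas. Enforcing consistency by hidden checks is standard in games with private information [Reif, 1984]. Combining a linear correction with a quadratic penalty is the augmented Lagrangian principle [Hestenes, 1969]. Identity (1) below is the one behind the simulation lemma [Kearns and Singh, 2002]. The pseudometrics $\rho_W$ resemble bisimulation metrics [Ferns et al., 2004], and Lemma 3 is an elementary one-sided relative of Assouad's [1983] embedding theorem.

## 6 Conclusion

Stickiness changes the value of a given RPOMDP, but for static and for tame models it adds no expressive power. It can be traded exactly for finitely many states that nature does not observe. The trade generally leaves the polytopic and rectangular classes, so it does not by itself give an efficient algorithm. Our lower bounds concern emulation, and do not exclude reductions that preserve only the optimal value. We leave open whether Theorem 1 holds with $\gamma'=\gamma$.

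## Appendix A: Additional Preliminaries

In Appendices B and C, both players have the same observations in $M'$ as in $M$. Fix an agent policy $\pi$ and a deterministic nature policy $\theta$ of $M'$. Then $\theta$ is an arbitrary map from views to $\mathbf U$, and $V_M(\pi,\theta)$ is defined even if $\theta$ is invalid in $M$. In each appendix we construct a valid repair $\bar\theta$.

Along a path $(s_0,a_0,s_1,\dots)$, let $u_t$ and $\bar u_t$ be the choices of $\theta$ and $\bar\theta$. Both are functions of the path up to $a_t$. Put
$$p_t=T(u_t)(s_t,a_t,s_{t+1}),\qquad \bar p_t=T(\bar u_t)(s_t,a_t,s_{t+1}),\qquad \Delta_t=\bar p_t-p_t.$$
Telescoping gives
$$\prod_{h<k}\bar p_h-\prod_{h<k}p_h=\sum_{t<k}\Big(\prod_{h<t}p_h\Big)\Delta_t\Big(\prod_{t<h<k}\bar p_h\Big).\tag{1}$$
To *sum over paths* means to multiply by $r_k$ and by the probabilities that $\pi$ gives to $a_0,\dots,a_k$, and then to sum over all paths ending in $a_k$. Applied to the left side of (1), this gives the difference between the expectations of $r_k$ under $\bar\theta$ and under $\theta$.

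## Appendix B: Proof of Theorem 1

The model of Definition 3 has $n\cdot d\cdot5\cdot4\cdot3+1$ states. Steps 1–3 contribute degree at most $2$ to its transition probabilities, and step 4 contributes degree at most $D$. The sign in step 4 is well defined because $|\eta|\le2$ and $|\partial_iT|\le B$.

**Repair.** For $i\in W_t$, let $\bar u_{t,i}=u_{j,i}$, where $j<t$ is the first round in which $i$ stuck. For $i\notin W_t$, let $\bar u_{t,i}=u_{t,i}$. Each block of $\bar u_t$ is copied from a point of $\mathbf U$, so $\bar u_t\in\mathbf U$ by separability. Since $\bar u_t$ depends only on nature's view, this defines a valid policy $\bar\theta$. Put
$$e_t=\bar u_t-u_t,\qquad \ell_t=\big\langle\nabla T(u_t)(s_t,a_t,s_{t+1}),\,e_t\big\rangle.$$

Let $\mathbb E_t$ denote expectation in $M$ under $(\pi,\theta)$ when $s_{t+1}$ is drawn uniformly and all other transitions are unchanged. Define the absolutely convergent sums
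$$C=n\sum_{t<k}\gamma^k\,\mathbb E_t[\ell_tr_k],\qquad Q=\frac{n^2B^2}{(1-\gamma)^2}\sum_{t\le j}\gamma^{j+1}\,\mathbb E_t|e_j|^2.$$

**Lemma 1 (Value of the audit).** *We have $V_{M'}(\pi,\theta)\ge V_M(\pi,\theta)+C+Q$. If $\theta$ is valid in $M$, then $V_{M'}(\pi,\theta)=V_M(\pi,\theta)$.*

*Proof.* Let $\tau$ be the round of the jump, so $\Pr(\tau=t)=(1-\beta)\beta^t$. Given $\tau=t$, the path $(s_0,a_0,s_1,\dots)$ has the law of $\mathbb E_t$.

Neither $i$, the coins, nor the sign influences this path. Given $\tau$ and the path, $i$ is therefore uniform. Given also $i$, all coins are independent, and those of round $j$ have mean $u_{j,i}$. Under this conditioning, the variable $\eta$ of round $j$ has mean $e_{j,i}$, and the fine $\zeta_{j+1}$ has mean $e_{j,i}^2$. We now add the three sources of reward.

The mode in round $k$ is $\mathsf{main}$ exactly when $\tau\ge k$, which has probability $\beta^k$. Since $\gamma'\beta=\gamma$, this mode contributes $V_M(\pi,\theta)$.

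Given $\tau=t<k$, the mode in round $k$ is still signed with probability $\beta^{k-t-1}$, independently of the path and the sign. Averaged over $i$, the sign has conditional mean $\ell_t/(2Bd)$. The signed modes thus contribute
$$\sum_{t<k}\gamma'^k(1-\beta)\beta^{k-1}\frac{c}{2Bd}\,\mathbb E_t[\ell_tr_k]=C.$$

The fines contribute
$$\frac{L(1-\beta)}{d}\sum_{t,j}\beta^t\gamma'^{\,j+1}\,\mathbb E_t|e_j|^2\ \ge\ Q,$$
because $\beta^t\gamma'^{\,j+1}\ge\gamma^{j+1}$ for $t\le j$.

If $\theta$ is valid, then every $e_j$ is zero and the last two contributions vanish. ∎

**Lemma 2 (Second-order bound).** $|V_M(\pi,\bar\theta)-V_M(\pi,\theta)-C|\le Q$.

*Proof.* Telescope the last product in (1) once more. The right side of (1) becomes
$$\sum_{t<k}\Delta_t\prod_{h<k,\ h\ne t}p_h\ +\sum_{t<j<k}\Big(\prod_{h<j,\ h\ne t}p_h\Big)\Delta_t\Delta_j\Big(\prod_{j<h<k}\bar p_h\Big).$$
Taylor's theorem gives $|\Delta_t|\le B|e_t|$ and $|\Delta_t-\ell_t|\le\frac B2|e_t|^2$.

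Sum over paths. Term $t$ of the first sum becomes $n\,\mathbb E_t[\Delta_tr_k]$. This differs from $n\,\mathbb E_t[\ell_tr_k]$ by at most $\frac{nB}2\mathbb E_t|e_t|^2$.

In term $(t,j)$ of the second sum, the factors after $s_{j+1}$ sum to at most $1$ in absolute value, and there are $n$ choices of $s_{j+1}$. The absolute value of this term is therefore at most
$$n^2B^2\,\mathbb E_t\big[|e_t||e_j|\big]\le\frac{n^2B^2}{2}\big(\mathbb E_t|e_t|^2+\mathbb E_t|e_j|^2\big).$$

Multiply by $\gamma^k$ and sum over $k$. In the resulting error bound, the coefficient of $\mathbb E_t|e_t|^2$ is
$$\frac{nB\gamma^{t+1}}{2(1-\gamma)}+\frac{n^2B^2\gamma^{t+2}}{2(1-\gamma)^2}.$$
For $j>t$, the coefficient of $\mathbb E_t|e_j|^2$ is $n^2B^2\gamma^{j+1}/(2(1-\gamma))$. Each is at most the corresponding coefficient in $Q$. ∎

The two lemmas give $V_{M'}(\pi,\theta)\ge V_M(\pi,\bar\theta)\ge J_M(\pi)$ for every $\theta$. Hence $J_{M'}(\pi)\ge J_M(\pi)$. The second part of Lemma 1 gives the reverse inequality. ∎

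## Appendix C: Proofs of Theorem 2 and Proposition 1

**Lemma 3 (Expanding map).** *Let $(X,\rho)$ be finite-dimensional with $\rho\le1$. There are $m$ and $\varphi\colon X\to[0,1]^m$ such that $72|\varphi(x)-\varphi(y)|^2\ge\rho(x,y)$ for all $x,y$, and $\varphi(x)=\varphi(y)$ whenever $\rho(x,y)=0$.*

*Proof.* Identify points at distance zero. For $k\ge0$, let $\varepsilon_k=2^{-2^k}$. Partition $X$ into sets of diameter at most $\varepsilon_k$, labeled by distinct strings of $b2^k$ bits.

Concatenate the labels of $x$ for $k=0,1,\dots$, and deal the bits cyclically to $m=16b$ sequences. Read each sequence as the digits of a base-$3$ fraction. This defines $\varphi(x)$.

Suppose $\rho(x,y)>0$, and take the least $k$ with $\rho(x,y)>\varepsilon_k$. Then $\rho(x,y)\le2\cdot2^{-2^{k-1}}$, also when $k=0$. The concatenations for $x$ and $y$ differ within their first $b2^{k+1}$ bits. So some coordinate first differs at a digit $j\le2^{k-3}+1$. All digits are $0$ or $1$, so the two values of that coordinate differ by at least $3^{-j}/2$. Thus
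$$|\varphi(x)-\varphi(y)|^2\ge\frac{9^{-2^{k-3}}}{36}\ge\frac{2^{-2^{k-1}}}{36}\ge\frac{\rho(x,y)}{72}.\qquad∎$$

### Proof of Theorem 2

**Construction.** Apply Lemma 3 to each $(\mathbf U,\rho_W)$, padding with zeros to obtain maps $\varphi_W$ into a common cube $[0,1]^m$. A *sample* of $x\in[0,1]^m$ is a pair of independent random vectors in $\{0,1\}^m$, each with mean $x$.

The states of $M'$ are tuples $(s,W,\sigma,\zeta)$. Here $W\in\mathcal W$, $\sigma$ is $\bot$ or a pair of vectors in $\{0,1\}^m$, and $\zeta\in\{-m,\dots,m\}$. The initial state is $(s_I,\emptyset,\bot,0)$. Observations are those of $s$, and the reward is
$$R(s,a)+\frac{144}{(1-\gamma)^2}\,\zeta.$$
Given $a$ and $u$, the next state is formed with independent draws:

- $s'$ is drawn from $T(u)(s,a)$, and $W'=W\cup\mathsf{stick}(O^{\mathfrak n}(s),a)$.
- $\sigma'$ is a sample of $\varphi_{W'}(u)$.
- If $\sigma=\bot$, then $\zeta'=0$. If $\sigma=(X,X')$, then $\zeta'=\langle X-Y,X'-Y'\rangle$ for a fresh sample $(Y,Y')$ of $\varphi_W(u)$.

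The path $(s_0,a_0,\dots)$ has the same law as in $M$ under $(\pi,\theta)$. Write $\mathbb E$ for expectation under this law. For $t\ge1$, put $g_t=\rho_{W_t}(u_{t-1},u_t)$. Given the path, $\zeta_{t+1}$ has mean $|\varphi_{W_t}(u_{t-1})-\varphi_{W_t}(u_t)|^2$. Hence
$$V_{M'}(\pi,\theta)\ge V_M(\pi,\theta)+\frac{2}{(1-\gamma)^2}\sum_{t\ge1}\gamma^{t+1}\,\mathbb E[g_t].\tag{2}$$
If $\theta$ is valid, all $g_t$ are zero, and so are the mean fines. Therefore $J_{M'}(\pi)\le J_M(\pi)$.

**Repair.** Fix $\varepsilon>0$ and let $G_t=\sum_{j=1}^t(g_j+\varepsilon)$. We choose $\bar u_t$ inductively, as a function of nature's view, so that
$$\delta_{W_t}(\bar u_t,u_t)\le G_t\qquad\text{and}\qquad\rho_{W_t}(\bar u_t,u_t)\le G_t.\tag{3}$$
Set $\bar u_0=u_0$. For $t\ge1$, write $W=W_t$. Since $W\supseteq W_{t-1}$, the induction hypothesis gives $\rho_W(\bar u_{t-1},u_{t-1})\le G_{t-1}$. Hence $\rho_W(\bar u_{t-1},u_t)\le G_{t-1}+g_t$.

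By the definition of Hausdorff distance, some $\bar u_t\in\mathbf U[\bar u_{t-1},W]$ satisfies $\delta_W(\bar u_t,u_t)\le G_t$. This point also satisfies $\rho_W(\bar u_t,u_t)=\rho_W(\bar u_{t-1},u_t)\le G_t$. This proves (3). The resulting policy $\bar\theta$ is valid because $\bar u_t$ agrees with $\bar u_{t-1}$ on $W_t$.

By (3), $\sum_{s_{t+1}}|\Delta_t|\le2G_t$. Summing (1) over paths yields
$$V_M(\pi,\bar\theta)-V_M(\pi,\theta)\le\sum_{t<k}2\gamma^k\,\mathbb E[G_t]=\frac{2}{(1-\gamma)^2}\sum_{j\ge1}\gamma^{j+1}\big(\mathbb E[g_j]+\varepsilon\big).$$
Together with (2), this gives $V_{M'}(\pi,\theta)\ge J_M(\pi)-2\varepsilon/(1-\gamma)^3$. Let $\varepsilon\to0$. ∎

### Proof of Proposition 1

The pseudometric $\|T(u)-T(v)\|$ is finite-dimensional, because kernels lie in a bounded subset of a Euclidean space. Under full stickiness $\mathcal W=\{\emptyset,[d]\}$, $\rho_{[d]}$ is this pseudometric, and $\rho_\emptyset=0$. This proves the first claim.

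For the second we use two published facts. A definable family of sets in an o-minimal structure has finite VC dimension [Laskowski, 1992]. A family of VC dimension $\nu$ has at most $(N+1)^\nu$ distinct intersections with an $N$-point set [Sauer, 1972].

All $\delta_W$ and $\rho_W$ are definable, as they are built from $\mathbf U$ and $T$ by finitely many suprema and infima. We argue by induction from larger $W$ to smaller $W$. The pseudometric $\delta_W$ is a maximum of finitely many finite-dimensional pseudometrics, so intersecting their covers shows that it is finite-dimensional.

Take an $\varepsilon$-net $E$ for $\delta_W$ with $|E|\le\varepsilon^{-b}$. For $u\in\mathbf U$, define
$$K_u=\{(x,r)\in\mathbf U\times\mathbb R:\ \delta_W(x,v)\le r\text{ for some }v\in\mathbf U[u,W]\},$$
$$E_u=\{x\in E:(x,\varepsilon)\in K_u\}.$$
The family $(K_u)_u$ is definable, so it has a finite VC dimension $\nu$ that does not depend on $\varepsilon$. There are therefore at most $(\varepsilon^{-b}+1)^\nu$ different sets $E_u$.

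Each $E_u$ is within Hausdorff distance $\varepsilon$ of $\mathbf U[u,W]$. Thus $E_u=E_v$ implies $\rho_W(u,v)\le2\varepsilon$, and $\rho_W$ is finite-dimensional. ∎

## Appendix D: Proofs of Theorems 3 and 4

In all examples below, the agent is blind and has actions $0$ and $1$. An *$a$-policy* is an agent policy whose first action is surely $a$. Finite action sequences are continued with $0$ forever.

Let $M'$ be zero-sticky, with states $S'$, initial state $s'_I$, and discount factor $\gamma'$. Let $\Omega\subseteq\Delta(S')^2$ be the closure of the set of pairs
$$\omega=(\omega_0,\omega_1)=\big(T'(u^0)(s'_I,0),\ T'(u^1)(s'_I,1)\big),$$
where we require $u^0=u^1$ if nature moves first. For an $a$-policy $y$ with $a\in\{0,1\}$, define on $\Delta(S')^2$
$$F_y(\omega)=R'(s'_I,a)+\gamma'\inf_\theta\sum_s\omega_a(s)\,v_{y,\theta}(s).$$
Here $\theta$ ranges over nature's deterministic continuations, and $v_{y,\theta}(s)$ is the value from round $1$ onward given $s_1=s$.

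**Lemma 4 (First round).** *Each $F_y$ is concave and $\Lambda$-Lipschitz, with $\Lambda$ independent of $y$. Mixtures of $a$-policies satisfy $F_{\sum\lambda_jy_j}\ge\sum\lambda_jF_{y_j}$. For a $0$-policy $y$, a $1$-policy $z$, and $\lambda\in[0,1]$,*
$$J_{M'}\big(\lambda y+(1-\lambda)z\big)=\min_{\omega\in\Omega}\big[\lambda F_y(\omega)+(1-\lambda)F_z(\omega)\big].$$

*Proof.* The numbers $v_{y,\theta}(s)$ are uniformly bounded and affine in $y$. This gives the first two claims. From round $1$ onward, nature knows $a_0$ and is unconstrained, so it optimizes its two continuations separately. This gives the formula. ∎

### Proof of Theorem 3

Let $f_y(u)$ be the value of $y$ in $M_{I,d}$ at parameter $u$. It is continuous in $u$. For $\alpha\in\mathbb N^d$, let $y_\alpha$ play $0$, then each $\mathsf{toss}_i$ exactly $\alpha_i$ times, then $\mathsf{plus}$. Writing $|\alpha|_1=\sum_i\alpha_i$, we have
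$$f_{y_\alpha}(u)=\gamma^{|\alpha|_1+1}u^\alpha.$$

For $q\in I^d$, let $z_q$ mix the sequences $(1,\mathsf{toss}_i,\mathsf{toss}_i,\mathsf{plus})$ and $(1,1,\mathsf{toss}_i,\mathsf{minus})$, for $i\in[d]$, with weights proportional to $1$ and $2q_i$ respectively. Then $f_{z_q}(u)$ is a positive multiple of $|u-q|^2-|q|^2$, whose unique minimizer is $q$.

By emulation and Lemma 4, every $0$-policy $y$ and every $\lambda\ge0$ satisfy
$$\min_\Omega\,(F_{z_q}+\lambda F_y)=\min_{I^d}\,(f_{z_q}+\lambda f_y).$$
For continuous $F,G$ on a compact set, the right derivative of $\min(G+\lambda F)$ at $\lambda=0$ is the minimum of $F$ over the minimizers of $G$ [Danskin, 1967]. Let $\Omega_q$ be the set of minimizers of $F_{z_q}$ on $\Omega$. We obtain
$$\min_{\Omega_q}F_y=f_y(q)\quad\text{for every $0$-policy }y.\tag{4}$$

Let $y^*=\sum_\alpha\lambda_\alpha y_\alpha$ be a mixture with all $\lambda_\alpha>0$, and let $\omega^q$ minimize $F_{y^*}$ on $\Omega_q$. Write $\omega^q$ as a convex combination, with positive weights, of extreme points of $\operatorname{conv}\Omega$. These points lie in $\Omega$, as $\Omega$ is compact. By concavity of $F_{z_q}$ they lie in $\Omega_q$, and by concavity of $F_{y^*}$ they minimize $F_{y^*}$ there. So we may take $\omega^q$ to be extreme.

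Lemma 4 and (4) now give
$$f_{y^*}(q)=F_{y^*}(\omega^q)\ge\sum_\alpha\lambda_\alpha F_{y_\alpha}(\omega^q)\ge\sum_\alpha\lambda_\alpha f_{y_\alpha}(q)=f_{y^*}(q).$$
The second inequality holds term by term, so each term is an equality:
$$F_{y_\alpha}(\omega^q)=\gamma^{|\alpha|_1+1}q^\alpha\quad\text{for all }\alpha\text{ and }q.\tag{5}$$

**Claim 1.** By (5), the map $q\mapsto\omega^q$ is injective. If $M'$ is polytopic, then $\operatorname{conv}\Omega$ is a linear image of a polytope or a product of two such images. It then has finitely many extreme points, so $I$ is finite.

**Claim 2.** Against the fixed action sequence $y_\alpha$, a nature that sees the state faces a time-dependent discounted MDP. Let $v_\alpha(s)$ be its optimal value from round $1$. For each $\varepsilon>0$, choosing near-minimizers in the Bellman equation gives a Markov policy that is $\varepsilon$-optimal from all states at once.

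An informed nature can play this policy. An $s$-rectangular nature can play it too, by assembling the prescribed rows into one kernel in each round. In both cases,
$$F_{y_\alpha}(\omega)=\sum_s\omega_0(s)\big(R'(s'_I,0)+\gamma'v_\alpha(s)\big).$$
By (5), every monomial on $I^d$ lies in the span of the $|S'|$ functions $q\mapsto\omega^q_0(s)$. The monomials span a space of dimension $|I|^d$ if $I$ is finite, and of infinite dimension otherwise. ∎

### Proof of Theorem 4

Claim 1 follows from Theorem 2 and Proposition 1.

The other two claims use one transition structure, with blind players and nature first. The states are $s_I$, a goal, and a sink. The goal pays $1$ and leads to the sink, and all other rewards are zero. In $s_I$, actions $0$ and $1$ do nothing. For a variable $x\in[0,1]$, action $\mathsf{high}$ reaches the goal with probability $(1-x)^2$, and $\mathsf{low}$ reaches it with probability $x^2$. Otherwise both lead to the sink.

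Playing $\mathsf{high}$ with probability $\xi$ and $\mathsf{low}$ otherwise thus reaches the goal with probability
$$(x-\xi)^2+\xi(1-\xi).$$

Let $N=2^t$ and $\Gamma=\gamma^{t+2}$. For $\xi\in[0,1]^N$, the policy $y^a_\xi$ plays $a$, and then $t$ uniformly random bits that name an index $j\in[N]$. It then plays $\mathsf{high}$ with probability $\xi_j$ and $\mathsf{low}$ otherwise. Nature knows $a$ and $j$ when it chooses the relevant value of $x$, but it does not know this last action.

A bounded subset of a fixed Euclidean space contains only $N^{O(1)}$ points at pairwise distance $N^{-O(1)}$. Since $1/\Gamma$ is polynomial in $N$, it suffices in each case to derive $2^N$ points at pairwise distance at least $\Gamma N^{-O(1)}$.

**Claim 2.** Let $M$ have $\mathbf U=[0,1]$ and zero stickiness. For $q\in\{0,1\}^N$, we have $J_M(y^0_q)=0$. For $q\ne q'$, the equal mixture of $y^0_q$ and $y^0_{q'}$ is $y^0_{(q+q')/2}$, whose worst-case value is at least $\Gamma/(4N)$.

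In a fully sticky emulator, nature answers a $0$-policy with a single kernel. By (1), the value is $\Lambda'$-Lipschitz in that kernel, with $\Lambda'$ independent of the policy. Let $T_q$ be a worst kernel for $y^0_q$ in the closure of the set of kernels. Evaluating the mixture at $T_q$ gives
$$\frac{\Gamma}{4N}\le\frac{\Lambda'}2\,\|T_q-T_{q'}\|.$$
For large $N$, the $2^N$ kernels $T_q$ contradict the packing bound.

**Claim 3.** For $r\in\{0,1\}^{\{1,2,\dots\}}$, put
$$v_r=\sum_{j\ge1}r_j3^{-j},\qquad X_r=\{0\}\cup\Big\{\frac1{2j+r_j}:j\ge1\Big\}.$$
Let $\mathbf U$ be the set of all pairs $(v_r,x)$ with $x\in X_r$. It is compact, because $r\mapsto v_r$ is continuous on the compact sequence space and the possible values of $x$ accumulate only at $0$. The first variable sticks in round $0$, and $x$ never sticks. Since $v_r$ determines $r$, nature commits to $r$ at the start and afterwards chooses freely from $X_r$.

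For $q\in\{0,1\}^N$, put $\xi^q_j=1/(2j+q_j)$, $y_q=y^0_{\xi^q}$, and $z_q=y^1_{\xi^q}$. Let $H(q,q')=J_M(\frac12y_q+\frac12z_{q'})$ and $k(q)=\sum_j\xi^q_j(1-\xi^q_j)$. Then
$$H(q,q')=\frac{\Gamma}{2N}\Big(k(q)+k(q')+\inf_r\sum_{j\le N}\big[\operatorname{dist}(\xi^q_j,X_r)^2+\operatorname{dist}(\xi^{q'}_j,X_r)^2\big]\Big).$$

The infimum is zero if $q=q'$. If $q_j\ne q'_j$, then every $X_r$ omits one of $\xi^q_j$ and $\xi^{q'}_j$, and the omitted point is at distance at least $(2N+2)^{-2}$ from $X_r$. Hence, for $q\ne q'$,
$$H(q,q')+H(q',q)-H(q,q)-H(q',q')\ge\frac{\Gamma}{N(2N+2)^4}.\tag{6}$$

Suppose that a zero-sticky emulator exists, and let $\omega^q$ attain $H(q,q)$ in Lemma 4. Use $\omega^q$ to bound $H(q,q')$ from above, and $\omega^{q'}$ to bound $H(q',q)$. The left side of (6) is then at most
$$\tfrac12\big[F_{z_{q'}}(\omega^q)-F_{z_{q'}}(\omega^{q'})\big]+\tfrac12\big[F_{z_q}(\omega^{q'})-F_{z_q}(\omega^q)\big]\le\Lambda\,|\omega^q-\omega^{q'}|.$$
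For large $N$, the $2^N$ points $\omega^q$ contradict the packing bound. ∎
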